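# The Dimension of an Unobserved Confounder under Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a latent confounder ($Z$) that is seen only through covariates ($X$) and one proxy ($S$). For discrete $Z$, Prashant et al. (2025) show that the number of latent classes is identified under weak overlap, which asks that each class reach posterior probability $\eta>1/2$ somewhere. We ask what replaces this count when $Z$ is continuous. The natural candidate, its dimension, is not identified. At $\eta=18/35$, a scalar confounder can give exactly the same law of $(X,S)$ as a confounder of any higher dimension, including infinity. For $\eta>2/3$, in contrast, every compact metric latent space is identified up to homeomorphism. The constant $2/3$ is sharp: at $\eta=2/3$, one circle cannot be distinguished from three.

## 1 INTRODUCTION

In this paper, we study what the data reveal about the space in which an unobserved confounder takes its values. Any method that adapts to confounder shift by learning an encoder $P(Z\mid X)$ must choose this space.

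For discrete confounders, the choice is the number of classes $n_z$. Prashant et al. (2025) identify $n_z$ from one full-rank proxy under weak overlap at any level $\eta>1/2$. They then identify the posterior approximately, up to a permutation. They list non-discrete confounders as a limitation.

Their argument recovers $n_z$ as the dimension of a linear span. For a continuous confounder that span is infinite-dimensional, whether $Z$ ranges over an interval or a cube. Does weak overlap still determine how many continuous factors confound the data, or whether they form one connected population? The answer depends on $\eta$.

**Contributions.** We show that $\eta>1/2$ does not identify the latent dimension (Theorem 2). We prove that $\eta>2/3$ identifies the entire topology of the latent space, without smoothness, a known proxy mechanism or a second proxy (Theorem 1). We show that $2/3$ is the exact threshold for topology (Proposition 1). For dimension alone, our results place the threshold in $[18/35,\,2/3]$ but do not determine it.

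## 2 RELATED WORK

**Proxy Methods.** Proxies are used to identify causal effects (Miao et al., 2018) and predictors under latent shift (Tsai et al., 2024; Rahiminasab et al., 2026). These results do not recover the latent space. Continuous latent variables have been recovered from three conditionally independent views (Hu and Schennach, 2008; Zheng et al., 2025), or from one proxy with a known mechanism (Vollmer et al., 2026). We have two views and unknown mechanisms.

**Anchor Conditions.** Weak overlap relaxes separability in nonnegative matrix factorization (Donoho and Stodden, 2004). The closest result is Theorem 1 of Prashant et al. (2025). It treats finite latent spaces, and the constant in its proof grows with $n_z$. Proposition 1 builds on the familiar example of two triangles that meet in a hexagon. The value $2/3$ also appears as a purity condition for three components in Lin et al. (2015).

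**Spaces of Continuous Functions.** An isomorphism $C(K)\to C(L)$ of distortion less than $2$ forces $K$ and $L$ to be homeomorphic (Amir, 1965; Cambern, 1967). Weak overlap gives distortion at most $(2\eta-1)^{-2}$, so that route requires $\eta>(2+\sqrt2)/4\approx0.854$.

In the other direction, Milutin (1966) proved that $C(K)$ and $C(L)$ are isomorphic for all uncountable compact metric spaces. Laguna-Ricart et al. (2026) showed that the isomorphism can be positive. Theorem 2 uses Milutin's averaging operator and the absorption idea of Pełczyński (1968). Its averaged recursion (4) is the weighted shift used by Laguna-Ricart et al. Our addition is the two-sided order estimate (2), which weak overlap requires and those results do not provide.

## 3 NOTATION AND PROBLEM FORMULATION

**Notation.** The variables $X$ and $S$ take values in Polish spaces. The confounder $Z$ takes values in a compact metric space $K$, the *latent space*. We write $C(K)$ for the continuous real functions on $K$, and $\omega(f)=\int f\,d\omega$. An operator is *unital* if it maps $1$ to $1$.

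**Definition 1 (Equivalent Models).** A model is a latent space together with a law of $(X,S,Z)$. Two models $(K,P)$ and $(L,Q)$ are *equivalent* if $P(X,S)=Q(X,S)$.

## 4 THEORY

In this section, we first restate the assumptions of Prashant et al. (2025) for general latent spaces. We then give the identifiability result and show how it fails at lower levels of $\eta$.

### 4.1 Assumptions

**Assumption 1 (Structural Constraint).** $S\perp X\mid Z$.

**Assumption 2 (Complete Proxy).** The map $z\mapsto M_z=P(S\in\cdot\mid Z=z)$ is weakly continuous. If $\int M_z\,\xi(dz)=0$ for a finite signed measure $\xi$, then $\xi=0$.

**Assumption 3 (Weak Overlap).** For every nonempty open $U\subseteq K$,
$$\operatorname*{ess\,sup}_x P(Z\in U\mid X=x)\ge\eta .$$

**Discussion.** For finite $K$, these are the conditional independence, rank and overlap conditions of Prashant et al. Under Assumption 2, $K$ is homeomorphic to the family of proxy laws $\{M_z\}$. Its topology therefore does not depend on how latent values are labeled.

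Assumption 3 allows posteriors with densities. For example, let $Z$ be uniform on a torus. Let $X$ record a noise level, which can be arbitrarily small, and a measurement of $Z$ at that level. Assumption 3 holds even if the measurement is replaced by an independent uniform draw with probability $1-\eta$. It fails for Gaussian noise of fixed variance.

### 4.2 Identifiability

**Theorem 1 (Identifiability of the Latent Space).** *Let $(K,P)$ and $(L,Q)$ be equivalent models that satisfy Assumptions 1–3 with $\eta>2/3$. Then there is a homeomorphism $\pi:K\to L$ such that, for almost every $x$,*
$$\sup_{E\subseteq K\text{ Borel}}\big|P(Z\in E\mid X=x)-Q(Z\in\pi(E)\mid X=x)\big|\le1-\eta. \tag{1}$$

**Proof Sketch.** There are three steps.

1. **Anchors.** Call a pair of distributions on $K$ and $L$ a *state* if they induce the same proxy law. Each point of $K\sqcup L$ has mass at least $\eta$ in some state.
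2. **Exchanges.** A state is determined by its restriction to $K$. When $\eta>2/3$, suitable points of $K$ can be exchanged for points of $L$ without losing this property. The bounds stay uniform under repeated exchanges.
3. **Common anchors.** A transfinite version of the simplex method gives states with mass at least $\eta$ at one point of $K$ and one point of $L$. These pairs form the closed graph of a bijection.

The formal proof is in Appendix A.1.

**Corollary 1.** *Among models that satisfy Assumptions 1–3 with $\eta>2/3$, the law of $(X,S)$ determines the topological dimension of the latent space and its number of connected components.*

### 4.3 Non-identifiability

Write $K\sim_\eta L$ if there are equivalent models on $K$ and $L$ that both satisfy Assumptions 1–3 at level $\eta$.

**Proposition 1 (Sharpness).** *If $K$ consists of three disjoint circles and $L$ is one circle, then $K\sim_{2/3}L$.*

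These two spaces have the same dimension. At a lower level, still above $1/2$, the dimension is lost too.

**Theorem 2 (Non-identifiability of the Dimension).** *For every $d\ge1$ and every nonempty compact metric space $W$,*
$$[0,1]^d\ \sim_{18/35}\ [0,1]^d\times W .$$
*In particular, $[0,1]^d\sim_{18/35}[0,1]^{d'}$ whenever $1\le d<d'\le\infty$.*

The next section gives the constructions. Appendices A.3 and A.4 verify them.

## 5 METHODOLOGY

### 5.1 From Operators to Models

Both constructions use the following criterion, proved in Appendix A.2.

**Proposition 2.** *Let $T:C(K)\to C(L)$ be a bounded unital linear bijection such that*
$$f\ge0,\quad Tf\le1\qquad\Longrightarrow\qquad f\le\frac1\eta,\quad Tf\ge1-\frac1\eta. \tag{2}$$
*Then $K\sim_\eta L$. The proxy can be integer-valued. If $K$ and $L$ are cubes, both latent laws can be chosen to dominate $\eta/2$ times Lebesgue measure.*

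The last statement ensures that the additional dimensions in Theorem 2 carry probability.

### 5.2 Encoding a Space in an Interval

We use **Milutin's lemma** (Milutin, 1966; Pełczyński, 1968). For every nonempty compact metric space $G$, there are a continuous surjection $\varphi$ from the Cantor set $\mathcal C$ onto $G$ and a positive unital operator $A_0:C(\mathcal C)\to C(G)$ with $A_0(e\circ\varphi)=e$ for all $e\in C(G)$.

Place $\mathcal C$ inside $(0,1)$ and set $Af=A_0(f|_{\mathcal C})$ for $f\in C[0,1]$. Let $Je\in C[0,1]$ extend $e\circ\varphi$ affinely across the gaps of $\mathcal C$ and constantly at both ends. Then $A$ and $J$ are positive and unital, and $AJ=I$.

Choose continuous functions $s:[0,1]\to[0,\frac34]$ and $t:[0,1]\to[0,\frac12]$ that vanish at $0$ and $1$. Require that $t=\frac12$ on $\mathcal C$, and that $s=\frac34$ wherever $t>0$.

Cut $f\in C[0,1]$ into dyadic pieces $f_n(y)=f(2^{-n}(1+y))$, for $n\ge1$ and $y\in[0,1]$. Put $e_n=Af_n$. Define $Hf=(h,e_1)$, where $h(0)=f(0)$ and the pieces of $h$ are given by
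$$(1+s-t)\,h_n=f_n+s f_{n+1}-t\,Je_n . \tag{3}$$
Applying $A$ gives
$$5Ah_n=2e_n+3e_{n+1}. \tag{4}$$

In (3), the current piece outweighs the next one, which is what weak overlap needs. In (4), the next piece outweighs the current one, which leaves $e_1$ free. Thus $f$ encodes both a function on the interval and an arbitrary function on $G$.

### 5.3 Attaching the Encoded Space

We may assume that $W$ has two distinct points $w_0,w_1$. Choose a continuous $u:W\to[0,1]$ with $u(w_i)=i$. Let $W'$ be $W$ with $w_0$ and $w_1$ identified, and take $G=[0,1]\times W'$.

For $g\in C([0,1]\times W)$, write $g_i=g(\cdot,w_i)$. Define $Rg=(g_0,e)$ by
$$35e=24g+(1-u)(18g_1-7g_0)+u(17g_0-6g_1). \tag{5}$$
The right side equals $17g_0+18g_1$ at both $w_0$ and $w_1$, so $e\in C(G)$. The operator for Theorem 2 is $T=R^{-1}H$.

## 6 CONCLUSION

Weak overlap above $1/2$ identifies the number of classes of a discrete confounder, but not the dimension of a continuous one. The topology of the latent space is identified exactly when $\eta>2/3$.

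The exact threshold for dimension remains open. The models in Theorem 2 use singular posteriors and proxy laws that are only required to be continuous. We do not know whether smoothness restores identifiability of the dimension for all $\eta>1/2$.

# Supplementary Materials

## A PROOFS

Sets are Borel, and functions are bounded and Borel. For a signed measure, $|\omega|$ is its variation, $\omega^\pm$ are its positive and negative parts, and $\|\omega\|$ is the total mass of $|\omega|$. A *kernel* is a bounded Borel family of signed measures.

We use three standard facts (see Kechris, 1995).

- A continuous surjection between compact metric spaces has a Borel right inverse.
- A Borel relation between Polish spaces with countable sections is a countable union of graphs of Borel partial maps (Lusin–Novikov).
- If $(\beta_a)$ is a kernel, so is $(|\beta_a|)$. Moreover, $\beta_a(D_b)$ is Borel in $(a,b)$ whenever the $D_b$ are the sections of a Borel set.

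### A.1 Proof of Theorem 1

#### 1. Anchors

Let $\Lambda=K\sqcup L$ and $\gamma=(3\eta-2)/4\in(0,\frac14]$. Let $M$ and $M'$ be the two proxy mechanisms. Define $V$ as the space of signed measures $\omega$ on $\Lambda$ with
$$\int_K M_z\,\omega(dz)=\int_L M'_l\,\omega(dl).$$
It is weak\*-closed by continuity of the mechanisms, and it contains integrals of $V$-valued kernels. Every $\omega\in V$ satisfies $\omega(K)=\omega(L)=:m(\omega)$.

A *state* is a nonnegative $\omega\in V$ with $m(\omega)=1$. States have total mass $2$ and form a compact metrizable set. By Assumption 1, the pair of posteriors at almost every $x$ is a state.

Fix $a\in\Lambda$. Apply Assumption 3 to shrinking balls around $a$ and take a weak\* limit. This gives a state $\alpha_a\ge\eta\delta_a$. The set of pairs $(a,\omega)$ with $\omega$ a state and $\omega\ge\eta\delta_a$ is compact, so we may choose $a\mapsto\alpha_a$ Borel.

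We use the following terms.

- A set $B\subseteq\Lambda$ is *determining* if $\omega\in V$ and $\omega|_B=0$ imply $\omega=0$.
- It is *heavy* if every state gives it mass at least $\eta$.
- It is a *basis* if both $B$ and $B^c$ are determining and heavy.
- A *certificate* is a function $w\ge0$ with $\omega(w)=m(\omega)$ for all $\omega\in V$.

By Assumption 2, $K$ and $L$ are bases. Testing a certificate against $\alpha_a$ gives $w\le1/\eta$. Hence $\{w>0\}$ is heavy.

**Lemma 1.** *Suppose that $B$ is determining and $B^c$ is heavy. There is a $V$-valued kernel $(\beta_a)_{a\in B}$ with $\beta_a|_B=\delta_a$ and $\|\beta_a\|\le1/\gamma$. Every $\omega\in V$ satisfies*
$$\omega=\int_B\beta_a\,\omega(da),\qquad \|\omega\|\le|\omega|(B)/\gamma. \tag{6}$$
*The function $w_B$ that equals $m(\beta_a)$ at $a\in B$ and vanishes elsewhere is a certificate, and $w_B\ge2\gamma$ on $B$. In particular, $B$ is heavy.*

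*Proof.* For $a\in B$, write $\alpha_a|_B=\eta(\delta_a+N_a)$ with $N_a\ge0$. Since $B^c$ is heavy,
$$N_a(B)\le(2-2\eta)/\eta=1-4\gamma/\eta .$$
Set $\beta=\eta^{-1}\sum_{k\ge0}(-N)^k\alpha$, where products are compositions of kernels. Then $\beta_a|_B=\delta_a$ and $\|\beta_a\|\le1/(2\gamma)$. Grouping consecutive terms gives
$$m(\beta)=\eta^{-1}\sum_{k\ge0}N^{2k}(1-N1)\ge4\gamma .$$
The two sides of the identity in (6) agree on $B$, so they are equal. The remaining claims follow. ∎

Applying Lemma 1 to $B^c$ gives a test:

(†) *If $B$ and $B^c$ are determining and some certificate vanishes outside $B$, then $B$ is a basis.*

**Lemma 2.** *Let $w$ be a certificate, and let $d$ satisfy $\omega(d)=0$ for all $\omega\in V$. Then $\gamma\|d\|_\infty\le\sup_{\{w>\gamma\}}|d|$.*

*Proof.* Put $O=\{w>\gamma\}$ and $D=\sup_O|d|$. Every state satisfies $1=\omega(w)\le2\gamma+\omega(O)/\eta$, so $\omega(O)\ge\eta-2\gamma$.

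For $a\notin O$, the positive measure $\alpha_a-\eta\delta_a$ therefore gives $O^c$ mass at most $2-2\eta+2\gamma=\eta-2\gamma$. From $\alpha_a(d)=0$ we get
$$\eta|d(a)|\le(\eta-2\gamma)\|d\|_\infty+2D .$$
This inequality is trivial for $a\in O$. Take the supremum over $a$. ∎

#### 2. Exchanges

**Lemma 3.** *Let $B$ be a basis. There are a Borel involution $p$ of $\Lambda$ that swaps $B$ and $B^c$, and a countable cover $(E_k)$ of $B^c$ by subsets of $B^c$, with the following property. For every set $E$ contained in some $E_k$, the set $(B\setminus p(E))\cup E$ is a basis.*

*Proof.* Let $(\beta_a)_{a\in B}$ and $(\beta_b)_{b\in B^c}$ be the kernels of Lemma 1 for $B$ and $B^c$. For a function $y$ that vanishes on $B$, define
$$w^y=y\ \text{ on }B^c,\qquad w^y(a)=w_B(a)-\beta_a(y)\ \text{ for }a\in B.$$
By (6), $w^y$ is a certificate whenever it is nonnegative. Testing against the $\beta_a$ shows that every certificate has this form.

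For a function $x$ that vanishes on $B^c$, let $d=x$ on $B$ and $d(b)=-\beta_b(x)$ on $B^c$. By (6) for $B^c$, $\omega(d)=0$ on $V$. Hence Lemma 2 shows that, if $w^y\ge0$ and $x$ vanishes outside $B\cap\{w^y\le\gamma\}$, then
$$\gamma\|x\|_\infty\le\sup_{b:\,y(b)\ne0}|\beta_b(x)|. \tag{7}$$

*(a) Exchanging one point.* Fix $b\in B^c$. Let $t_b$ be the largest $t$ with $w^{t1_b}\ge0$, and put $w^b=w^{t_b1_b}$. Lemma 1 and the bound on certificates give $\gamma^2\le t_b\le1/\eta$. By maximality, $\inf_Bw^b=0$.

Suppose that two points of $B$ have $w^b\le\gamma$. Some nonzero $x$ supported on them satisfies $\beta_b(x)=0$, which contradicts (7). So there is a unique $p(b)\in B$ with $w^b(p(b))=0$, and $w^b>\gamma$ on the rest of $B$. Moreover,
$$\beta_{p(b)}\{b\}=w_B(p(b))/t_b\ge\gamma,\qquad |\beta_b\{p(b)\}|\ge\gamma. \tag{8}$$
The second bound is (7) with $x=1_{p(b)}$.

Put $a=p(b)$ and $B'=(B\setminus\{a\})\cup\{b\}$. An element of $V$ that vanishes on $B'$ is a multiple of $\beta_a$, so it is zero by (8). The same argument with $\beta_b$ applies to $B'^c$. By (†) with $w^b$, $B'$ is a basis.

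Define $p$ on $B$ in the same way, starting from the basis $B^c$. The certificate $w_{B'^c}$ belongs to the one-parameter family used to define $p(a)$. It vanishes at $b$, where $w_{B^c}$ is positive, so its parameter is maximal and $p(a)=b$. By symmetry, $p$ is an involution.

The set $F_b=\{a\in B:|\beta_b\{a\}|\ge\gamma/2\}$ is finite. The point $p(b)$ is the unique maximizer of $\beta_a\{b\}/w_B(a)$ over $a\in F_b$. By Lusin–Novikov, $p$ is Borel on $B^c$, and likewise on $B$.

*(b) Sparse sets.* Let $\kappa=\gamma^3/6$ and define the kernel
$$\rho_b(E)=|\beta_b|(p(E))+\sum_{a\in F_b}|\beta_a|(E).$$
Call $E\subseteq B^c$ *sparse* if $\rho_b(E\setminus\{b\})\le\kappa$ for all $b\in E$. Subsets of sparse sets are sparse.

For each $n$, take the set of $b$ for which $\rho_b$ gives mass at most $\kappa$ to the punctured ball of radius $1/n$ around $b$. These sets cover $B^c$. Cutting the $n$th set into finitely many pieces of diameter less than $1/n$ gives a countable cover by sparse sets.

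*(c) Exchanging a sparse set.* Let $E$ be sparse and $B'=(B\setminus p(E))\cup E$. If $\omega\in V$ vanishes on $B'$, then $\omega=\int_{p(E)}\beta_a\,\omega(da)$. On $E$, each $\beta_{p(b)}$ consists of an atom of size at least $\gamma$ at $b$ and a remainder of norm at most $\kappa$. Since $p$ is a Borel involution,
$$0=|\omega|(E)\ge(\gamma-\kappa)\,|\omega|(p(E)),$$
and so $\omega=0$. The same argument with $(\beta_b)_{b\in E}$ shows that $B'^c$ is determining. By (†), it remains to find a certificate that vanishes outside $B'$.

We seek $y$ that vanishes outside $E$ and has $w^y=0$ on $p(E)$. This is the equation
$$y(b)=t_b-\frac{\beta_{p(b)}(y1_{E\setminus\{b\}})}{\beta_{p(b)}\{b\}},\qquad b\in E .$$
The right side is a contraction with constant $\kappa/\gamma\le1/2$. Its fixed point satisfies $\|y\|_\infty\le3$ and $|y(b)-t_b|\le\gamma^2/2$. In particular, $y\ge0$.

For $b\in E$ and $a\in F_b\setminus\{p(b)\}$, we have
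$$|w^y(a)-w^b(a)|\le\gamma/2+3\kappa\le\gamma<w^b(a).$$
Hence $w^y\ge0$ on $B^c\cup F$, where $F=\bigcup_{b\in E}F_b$. By convexity, the same holds for $w^{\lambda y}$ with $0\le\lambda\le1$.

Let $\lambda$ be the largest number in $[0,1]$ with $w^{\lambda y}\ge0$ everywhere. If some $a\in B\setminus F$ had $w^{\lambda y}(a)\le\gamma$, then (7) with $x=1_a$ would give $\gamma\le\gamma/2$. So $w^{\lambda y}>\gamma$ on $B\setminus F$. Since $\beta_a(y)$ is bounded in $a$, maximality forces $\lambda=1$. Thus $w^y$ is the required certificate. ∎

#### 3. Common anchors

**Lemma 4.** *For every $o\in\Lambda$, there are $b\in\Lambda$ and a state $\omega\ge\eta(\delta_o+\delta_b)$.*

*Proof.* For a basis $B\ni o$, let $\beta^B$ be the measure $\beta_o$ of Lemma 1. Put $v(B)=m(\beta^B)=w_B(o)\in[\gamma,1/\eta]$. Fix $\varepsilon>0$, and choose $B_0$ with $v(B_0)>\sup v-\varepsilon$. We will find a basis $B\ni o$ for which $\beta^B$ is almost nonnegative.

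*(a) One improvement.* Suppose that $B'$ arises from $B$ by exchanging a set $E$ as in Lemma 3, and that $\beta^B|_E\le0$. Put $q=|\beta^B|(E)$. Then
$$v(B)=\beta^B(w_{B'})\le w_{B'}(o)-\gamma q .$$
So $o\in B'$ and $v(B')\ge v(B)+\gamma q$. The restriction of $\beta^B-\beta^{B'}$ to $B'$ is $\beta^B|_E$. By (6),
$$\|\beta^B-\beta^{B'}\|\le q/\gamma\le\gamma^{-2}\big(v(B')-v(B)\big). \tag{9}$$

*(b) Limits.* Suppose that the indicators of bases $B_n\ni o$ converge pointwise to $1_B$. By dominated convergence, heaviness and the inequality in (6) pass to $B$ and $B^c$. So $B$ is a basis. Applying (6) for $B_n$ gives
$$\|\beta^B-\beta^{B_n}\|\le\gamma^{-1}|\beta^B|(B_n\setminus B)\to0. \tag{10}$$

*(c) Iteration.* By recursion on countable ordinals, we construct bases $B_\xi\ni o$ and increasing sets $U_\xi\supseteq B_\xi$ of points already used. We start with $U_0=B_0$ and maintain
$$(\beta^{B_\xi})^-(U_\xi)\le\gamma^{-2}\big(v(B_\xi)-v(B_0)\big). \tag{11}$$

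Stop if $\beta^{B_\xi}\ge0$ outside $U_\xi$. Otherwise, the Hahn decomposition and Lemma 3 give an exchangeable $E\subseteq U_\xi^c$ on which $\beta^{B_\xi}$ is nonpositive and nonzero. Exchange it, and set $U_{\xi+1}=U_\xi\cup E$. The new measure vanishes on $E$, so (9) preserves (11).

Each point enters the basis at most once and leaves it at most once. At a countable limit ordinal, the bases therefore converge pointwise. Take their limit and the union of the sets $U_\xi$. By (10), applied along a cofinal sequence, $v$ converges and (11) persists.

The real number $v(B_\xi)$ increases strictly at every successor step. The recursion must therefore stop at a countable ordinal. The final basis $B$ satisfies $\|(\beta^B)^-\|\le\varepsilon/\gamma^2$.

*(d) Conclusion.* Put $\omega=\beta^B/v(B)$. Then $m(\omega)=1$, $\omega\{o\}\ge\eta$ and $\|\omega^-\|\le\varepsilon/\gamma^3$. Let $b=p(o)$, where $p$ is the involution of $B$, and let $B''=(B\setminus\{o\})\cup\{b\}$. Since $\omega$ vanishes on $B\setminus\{o\}$,
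$$1=\omega(w_{B''})=w_{B''}(b)\,\omega\{b\}.$$
Hence $\omega\{b\}\ge\eta$. Now let $\varepsilon\to0$ along a sequence for which $b$ converges and $\omega^+$ converges weak\*. The limit is the required state. ∎

#### 4. The homeomorphism

Let $\Gamma\subseteq K\times L$ consist of the pairs $(z,l)$ for which some state dominates $\eta(\delta_z+\delta_l)$. It is closed, because the set of states is compact. Since $2\eta>1$, the two points in Lemma 4 lie in different parts of $\Lambda$. So $\Gamma$ projects onto $K$.

If $(z,l)\in\Gamma$, then every heavy set meets $\{z,l\}$, because $2-2\eta<\eta$. Let $p$ be the involution of the basis $K$. The set $(K\setminus\{z\})\cup\{p(z)\}$ is heavy, so $l=p(z)$.

Thus $\Gamma$ is the graph of the bijection $\pi=p|_K$. A bijection between compact metric spaces with a closed graph is a homeomorphism.

#### 5. The posterior bound

Identify $L$ with $K$ through $\pi$, and put $\epsilon=1-\eta$. Choose Borel families of probability measures $N_z,N'_z$ such that $(\eta\delta_z+\epsilon N_z,\ \eta\delta_z+\epsilon N'_z)$ is a state for every $z$. Write $cN=\int N_z\,c(dz)$.

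Let $(\mu,\nu)$ be any state. Since $\epsilon<\eta$, a Neumann series gives a signed measure $c$ of mass one with $\mu=\eta c+\epsilon cN$. Since $K$ is determining, $\nu=\eta c+\epsilon cN'$.

Put $q=\|c^-\|$. Because $\mu,\nu\ge0$ and $c^+\perp c^-$, the measures
$$\sigma=\epsilon c^+N-\eta c^-,\qquad \sigma'=\epsilon c^+N'-\eta c^-$$
are nonnegative. Each has mass $\epsilon(1+q)-\eta q$. Also $\mu-\nu=\sigma-\sigma'+\epsilon c^-N'-\epsilon c^-N$. For every set $E$, it follows that
$$|\mu(E)-\nu(E)|\le\epsilon(1+q)-\eta q+\epsilon q=\epsilon-(3\eta-2)q\le1-\eta .$$
This proves (1). ∎

### A.2 Proof of Proposition 2

For all $f\in C(K)$, $z\in K$ and $l\in L$, we claim that
$$\eta f(z)+(1-\eta)\min f\le\max Tf,\qquad \eta\,Tf(l)+(1-\eta)\max Tf\ge\min f. \tag{12}$$
Since $T$ is unital, we may assume $\min f=0$. If $\max Tf>0$, apply (2) to $f/\max Tf$. Otherwise, (2) applies to every positive multiple of $f$, so $f=0$. This proves the claim.

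Let $\mathcal P(\cdot)$ denote the set of probability measures. By (12), no continuous function strictly separates the compact convex sets $\eta\delta_z+(1-\eta)\mathcal P(K)$ and $T^*\mathcal P(L)$. Hence they intersect. Likewise, $T^*(\eta\delta_l+(1-\eta)\mathcal P(L))$ meets $\mathcal P(K)$.

For each $a\in K\sqcup L$, we therefore have probability measures $\nu_a$ on $L$ and $\mu_a=T^*\nu_a$ on $K$, one of which gives $a$ mass at least $\eta$. As in A.1, we can choose them Borel in $a$.

Give $X$ any law with full support on $K\sqcup L$. Set $P(Z\in\cdot\mid X=a)=\mu_a$ and $Q(Z\in\cdot\mid X=a)=\nu_a$. Assumption 3 holds in both models. For cubes, let $X$ be the equal mixture of the two uniform laws, which gives the last claim of the proposition.

Finally, choose $(f_k)_{k\ge1}$ with dense span in $C(K)$, scaled so that $|f_k|\le1$ and $|Tf_k|\le1$. Generate $S$ from $Z$, conditionally independently of $X$, by
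$$P(S=\pm k\mid Z=z)=\frac{1\pm f_k(z)}{2^{k+1}},\qquad Q(S=\pm k\mid Z=l)=\frac{1\pm Tf_k(l)}{2^{k+1}}.$$
Both $(f_k)$ and $(Tf_k)$ have dense span, so Assumption 2 holds. The models are equivalent because $\mu_a(f_k)=\nu_a(Tf_k)$. ∎

### A.3 Proof of Proposition 1

Let $K=\mathbb Z_3\times(\mathbb R/\mathbb Z)$ and $L=\mathbb R/3\mathbb Z$. For $f\in C(K)$, put
$$c_i=f(i,0),\qquad \Sigma=c_0+c_1+c_2,\qquad b_i=\tfrac23\Sigma-c_{i+1}.$$
For $0\le y\le1$, define
$$Tf(i+y)=f(i,y)-c_i+(1-y)b_i+yb_{i+1}.$$
Then $Tf$ is continuous, $Tf(i)=b_i$, and $T$ is unital. Since $\sum_ib_i=\Sigma$, the map $c\mapsto b$ is invertible. So $T$ is bijective.

Suppose that $f\ge0$ and $Tf\le1$. Both $c_i-b_i$ and $c_i-b_{i+1}$ have the form
$$\tfrac13\Sigma-c_j=\tfrac12(b_{j-1}-c_j)\le\tfrac12 .$$
Hence $f(i,y)-Tf(i+y)\le\frac12$. This gives $f\le\frac32$ and $Tf\ge-\frac12$, which is (2) with $\eta=2/3$. ∎

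### A.4 Proof of Theorem 2

We first take $d=1$ and use the operators of Section 5. Both $H$ and $R$ are bounded, linear and unital.

#### 1. Both operators are bijections onto $C[0,1]\times C(G)$

By (3), $h_n=f_n$ at $y=0$ and $y=1$. Also $h_n\to f(0)$ uniformly. So $h$ is continuous.

Now let $(h,e)$ be given. For a preimage under $H$, equation (4) forces $e_1=e$ and
$$e_{n+1}-h(0)=\tfrac53\big(Ah_n-h(0)\big)-\tfrac23\big(e_n-h(0)\big).$$
Define the $e_n$ by this recursion. Then $e_n\to h(0)$ uniformly.

Equation (3) becomes $f_n+sf_{n+1}=r_n$, where $r_n=(1+s-t)h_n+tJe_n$. Since $s\le\frac34$, it has the unique bounded solution
$$f_n=\sum_{k\ge0}(-s)^kr_{n+k}.$$
These pieces agree with $h_n$ at both endpoints. They converge uniformly to $h(0)$, because $r_n\to(1+s)h(0)$ uniformly. They therefore form a continuous function $f$.

Applying $A$ and using the recursion gives $Af_n+\frac34Af_{n+1}=e_n+\frac34e_{n+1}$. Boundedness forces $Af_n=e_n$ for all $n$. Hence $f$ is the unique preimage of $(h,e)$.

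For $R$, the pair $(h,e)$ determines $g_0=h$. It then determines $g_1$ through $17g_0+18g_1=35e(\cdot,w_0)$, and finally $g$ through (5). Since $e(\cdot,w_0)=e(\cdot,w_1)$, this $g$ takes the values $g_0$ and $g_1$ at $w_0$ and $w_1$. So $R$ is bijective.

Thus $T=R^{-1}H$ is a bounded unital bijection. For the remaining steps, let $f\ge0$ and $g=Tf\le1$, and write $Hf=Rg=(h,e)$. Then $h=g_0\le1$ and all $e_n\ge0$.

#### 2. The lower bound on $g$

By (4),
$$2e_n+3e_{n+1}\le5. \tag{13}$$
Thus $e_n\le\theta:=\max(\frac53,\max e)$ for all $n$. By (3), $h\ge-\frac25\theta$, and so
$$18g_1-7g_0\le18+\tfrac{14}5\theta.$$
From $17g_0+18g_1=35e(\cdot,w_0)\ge0$, we also get
$$17g_0-6g_1\le\tfrac{68}3g_0\le\tfrac{68}3\le18+\tfrac{14}5\theta .$$
Hence (5) gives
$$35e\le24g+18+\tfrac{14}5\theta .$$
It follows that $\max e\le\frac65+\frac2{25}\theta<\theta$, so $\theta=\frac53$. The last display now reads $35e\le24g+\frac{68}3$. Since $g\le1$ and $e\ge0$,
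$$e\le\tfrac43,\qquad g\ge-\tfrac{17}{18}.$$

#### 3. The upper bound on $f$

We have $f(0)=h(0)\le1$. Where $t=0$, equation (3) gives $f_n\le1+s\le\frac74$. Where $t>0$, it gives
$$f_n+\tfrac34f_{n+1}\le\tfrac74+t\,(Je_n-1). \tag{14}$$
For $n=1$, the bound $e\le\frac43$ yields $f_1\le\frac74+\frac16<\frac{35}{18}$.

For $n\ge2$, add three times (14) at $n$ to twice (14) at $n-1$. Drop the nonnegative terms in $f_{n-1}$ and $f_{n+1}$. By (13),
$$\tfrac92f_n\le\tfrac{35}4+t\,J(2e_{n-1}+3e_n-5)\le\tfrac{35}4 .$$

Therefore $f\le\frac{35}{18}$ and $Tf\ge1-\frac{35}{18}$. This is (2) with $\eta=18/35$.

#### 4. Higher dimensions

For $d>1$, identify $C([0,1]^d)$ with the continuous maps from $[0,1]^{d-1}$ to $C[0,1]$, and apply $T$ to each value. This gives a bounded unital bijection onto $C([0,1]^d\times W)$. It satisfies (2), because (2) holds for each value of the last $d-1$ coordinates. Proposition 2 completes the proof. ∎
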